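# Unique Games Thresholds for Large Stable Matchings with Deviators and Conformists

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Stable Marriage instance with deviators and conformists, a blocking pair matters only if it contains a deviator. Matchings without such a pair always exist, and they can be larger than every stable matching. Glitzner, Kwanashie and Manlove showed that deciding whether a perfect one exists is NP-complete, even if all deviators are men.

Suppose that a perfect one is known to exist. How many agents can an efficient algorithm match, and how does the answer depend on the number of deviators?

We answer this exactly for deviators on one side and lists of unbounded length, assuming the Unique Games Conjecture and P ≠ NP. If a fraction $\delta$ of the men are deviators, the threshold is an explicit function $\rho(\delta)\in[4/5,1]$. It also applies to deviators on both sides, provided that their total number is at most $3/11$ of the number of men. For arbitrary marriage instances, under the same assumptions, we determine the best additive error in terms of the number of deviators and the number of conformists who rank both kinds of agent. Unconditionally, we raise the general approximation guarantee from $2/3$ to $3/4$, and show that the existence question for roommates is NP-complete for lists of length at most three.

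## 1 Introduction

Every instance of Stable Marriage with Incomplete Lists (SMI) has a stable matching [11]. Stability can, however, leave many agents unmatched, and a market designer may be willing to tolerate blocking pairs that nobody will act on. Glitzner, Kwanashie and Manlove [12] model this by dividing the agents into *deviators*, who look for better partners, and *conformists*, who only respond when approached. A matching is *deviator-stable* if none of its blocking pairs contains a deviator. They prove that deciding the existence of a perfect deviator-stable matching is NP-complete, even with all deviators on one side [12, Theorem 3.1].

That theorem rules out matching everybody. It leaves open whether one can match almost everybody.

**Question:** If a perfect deviator-stable matching exists, how large a deviator-stable matching can be found efficiently?

The answer must depend on the number of deviators. Without deviators the problem is maximum matching, and if every man is a deviator it is ordinary stable matching. There is also a simple general guarantee: a maximum-cardinality matching can be made deviator-stable at a cost of one pair per deviator (Lemma 5.1).

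**Question:** Must we pay one pair for every deviator? If not, what is the exact price?

### 1.1 Our Contributions

Write $\mathrm{opt}$ for the largest size of a deviator-stable matching, and UGC for the Unique Games Conjecture. For $0<\delta<1$ put

$$\sigma=\min\{\delta,\,1-\delta,\,2/5\},\qquad \rho(\delta)=\frac{1-\sigma+\sqrt{(1-\sigma)^2+4\sigma^2}}{2}.$$

For example, $\rho(0.1)=\rho(0.9)\approx0.911$, $\rho(3/11)=9/11$, and $\rho=4/5$ on $[2/5,3/5]$. Our main result shows exactly how far [12, Theorem 3.1] can be strengthened when lists may be long.

**Theorem 1.1.** *Fix a rational $\delta\in(0,1)$ and $\varepsilon>0$. Consider SMI instances with $N$ men, $N$ women and $\delta N$ deviators.*

*(a) Assuming UGC, it is NP-hard to distinguish $\mathrm{opt}=N$ from $\mathrm{opt}\le(\rho(\delta)+\varepsilon)N$, even if all deviators are men.*

*(b) Suppose that $\mathrm{opt}=N$, and that either all deviators are men or $\delta\le3/11$. Then a deviator-stable matching of size at least $(\rho(\delta)-\varepsilon)N$ can be found in polynomial time.*

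Our second result places no restriction on the deviators. Call a conformist *mixed* if their list contains both a deviator and a conformist. For an instance with $k$ deviators and $c$ mixed conformists, let

$$\Lambda(k,c)=\begin{cases}k(1-k/c)&\text{if }2k<c,\\ c/4&\text{otherwise.}\end{cases}$$

**Theorem 1.2.** *(a) In every SMI instance, one can find in polynomial time a deviator-stable matching of size at least $\max\{\mathrm{opt}-\Lambda(k,c),\ \tfrac34\mathrm{opt}\}$.*

*(b) Fix $\varepsilon>0$ and any positive rational value of $k/c$. Assuming UGC, it is NP-hard to distinguish $\mathrm{opt}=N$ from $\mathrm{opt}\le N-(1-\varepsilon)\Lambda(k,c)$ on instances with $N$ agents per side and this value of $k/c$.*

Two further hardness results need no conjecture. If $c$ is unrestricted, it is NP-hard to guarantee a loss of at most $1-\varepsilon$ pairs per deviator (Theorem 3.2). For roommates, deciding whether a deviator-stable matching exists is NP-complete for lists of length at most 3 (Theorem 6.1). This closes the gap between lengths 2 and 5 left in [12].

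### 1.2 Structure of the Paper

Section 2 fixes notation, states the results we use and reviews earlier work. Section 3 proves the lower bounds and Section 4 gives the matching algorithm. Section 5 turns to the number of blocking deviators, and Section 6 to short lists. Section 7 tabulates the results and lists what remains open.

## 2 Background

### 2.1 Formal Definitions

**Definition 2.1 (Instances).** An instance of Stable Roommates with Incomplete Lists (SRI) is a graph on $n$ agents in which each agent $v$ has a strict order $\succ_v$ on its incident edges, or equivalently on its neighbours. Being unmatched is worse than any edge. In an SMI instance the graph is bipartite, and its sides are called men and women. A set $D$ of agents is designated as deviators, and the rest are conformists.

**Definition 2.2 (Deviator-stability).** An edge *blocks* a matching if both its ends strictly prefer it to their current situation. An edge is *binding* if it contains a deviator, and *free* otherwise. A matching is *deviator-stable* if no binding edge blocks it.

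> **Largest-Deviator-Stable-SMI**
>
> **Input:** An SMI instance and a set $D$ of deviators.
>
> **Output:** A deviator-stable matching of maximum size.

Our main reduction starts from the following problem.

> **Unique Games$(\eta,R)$**
>
> **Input:** A regular loopless multigraph on a set $U$, with a permutation $\pi_{uv}$ of $[R]$ for each direction of each edge, where $\pi_{vu}=\pi_{uv}^{-1}$. A labelling $\lambda:U\to[R]$ satisfies the edge if $\pi_{uv}(\lambda(u))=\lambda(v)$.
>
> **Task:** Distinguish the case that some labelling satisfies at least a $1-\eta$ fraction of the edges from the case that none satisfies more than an $\eta$ fraction.

UGC [16] asserts that for every $\eta>0$ this problem is NP-hard for some $R$. A proof is announced in a recent preprint [18]. We keep the statement as an explicit hypothesis.

Regularity is no restriction. Number the edges at each $u$ by $\mathbb Z_{\deg u}$, and replace $u$ by copies $(u,i)$, $i\in\mathbb Z_{\deg u}$. Replace an edge numbered $i$ at $u$ and $j$ at $v$ by the $L^2$ edges $\{(u,i+t),(v,j+t')\}$, $t,t'\in[L]$, with the same constraint. The result is $L^2$-regular and its value is no smaller. Choosing a random copy of each vertex shows that the value rises by at most $2\max_u\deg u/L$.

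We need one analytic tool. Let $r\ge4$ and give $\Omega=\mathbb Z_r^R$ the uniform measure. Define $Qf(z)=\mathbb E f(z+\xi)$, where $\xi$ is uniform in $\{-1,0,1\}^R$. The *low-degree influence* $\mathrm{Inf}_i^{\le d}(f)$ is the sum of $|\hat f(s)|^2$ over all $s\in\Omega$ that have $s_i\ne0$ and at most $d$ nonzero coordinates. It is convex in $f$. If $f$ takes values in $[0,1]$, each such influence is at most $1$ and their sum is at most $d$.

**Theorem 2.3** (Dinur, Mossel and Regev [9, Theorem 3.1]). *For all $r\ge4$ and $\mu\in(0,1)$ there are $\zeta,\tau\in(0,1)$ and $d\in\mathbb N$, independent of $R$, with the following property. If $f,g:\Omega\to[0,1]$ have means at least $\mu$ and $\mathrm{Inf}_i^{\le d}(f)<\tau$ for all $i$, then $\mathbb E[g\cdot Qf]\ge\zeta$.*

Their theorem applies because the lazy walk on $\mathbb Z_r$ is symmetric and its nontrivial eigenvalues have absolute value less than $1$. One may take $\zeta$ to be half of their Gaussian lower bound. Taking $g$ to be an indicator shows that, for such an $f$,

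$$\Pr_z[Qf(z)<\zeta]<\mu. \tag{1}$$

Finally, it helps to parametrise $\rho$. There is a unique $a(\delta)\in(0,1/2]$ such that

$$\sigma=\frac{a(\delta)}{1+a(\delta)-a(\delta)^2},\qquad\text{and then}\qquad \rho(\delta)=\frac1{1+a(\delta)-a(\delta)^2}. \tag{2}$$

Indeed, the last expression is the positive root of $\rho^2-(1-\sigma)\rho-\sigma^2=0$.

### 2.2 Related Work

Glitzner et al. [12] study exact and parametrised algorithms for deviator-stability, and propose approximation as an open direction. Their model is a special case of social stability, in which any set of edges may be free. For social stability, Askalidis et al. [1] find a matching of at least $2/3$ of the optimal size and show that this is best possible under UGC. Theorem 1.2(a) shows that the deviator model admits a better ratio.

Huang, Iwama, Miyazaki and Yanagisawa [14] obtain a $4/5$ guarantee for stable marriage with ties at the ends of the lists on one side. It matches a UGC lower bound for that model due to Halldórsson et al. [13]. When all deviators are men, a conformist man can be treated as indifferent between all women on his list, so their algorithm applies. We therefore do not claim the constant $4/5$ as new. The new parts are the exact dependence on $\delta$ and the results for deviators on both sides.

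Our algorithm combines two known ideas. Priorities derived from a linear program were used for one-sided ties by Iwama, Miyazaki and Yanagisawa [15] and by Lam and Plaxton [17]. Running Gale–Shapley on parallel copies of edges is the technique used by Csáji [7], and our copies resemble the discrete salaries of Crawford and Knoer [6].

Our reduction uses a long-code test with many neighbours, in the style of Bansal and Khot [2]. Related lower bounds, such as that of Dudycz, Manurangsi and Marcinkowski [10] for stable marriage with ties, assume an expanding variant of UGC or the Small Set Expansion Hypothesis. We avoid an expansion assumption by building a region-growing argument into the women's preferences.

## 3 Finding Large Deviator-Stable Matchings is Computationally Intractable

### 3.1 The Block Construction

We start from a bipartite graph $H$ between a set $X$ of men and a set $W$ of women. Write $\Gamma(\cdot)$ for neighbourhoods in $H$. The set $W$ is partitioned into *blocks*, and each $w\in W$ comes with an order on $\Gamma(w)$.

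We add a set $Y_\beta$ of men for each block $\beta$, a set $S$ of spare men, a set $F$ of filler men, and a set $B$ of women. Let $Y=\bigcup_\beta Y_\beta$. We always have $|Y_\beta|\le|\beta|$, $|Y|+|S|\le|W|$ and $|B|\le|X|$. We choose $|F|$ so that both sides have $N=|W|+|B|$ agents.

The preference lists are as follows, best first. Each $\Gamma(w)$ appears in its given order, and all other sets are ordered arbitrarily.

$$\begin{aligned}
x\in X&:\quad \Gamma(x),\ \ B,\ \ W\setminus\Gamma(x)\\
w\in\beta&:\quad Y_\beta\cup S,\ \ \Gamma(w),\ \ (X\setminus\Gamma(w))\cup F\\
y\in Y_\beta&:\quad \beta\\
s\in S\cup F&:\quad W\\
b\in B&:\quad X
\end{aligned}$$

The deviators are the men in $X$, together with any subset of $F$ that we choose. The instance always has a perfect matching: match each $Y_\beta$ into $\beta$, match $B$ into $X$, and pair up the rest.

**Lemma 3.1.** *(i) Let $W^+\subseteq W$ contain at least $|Y_\beta|$ women of each block $\beta$, with $|W^+|\le|Y|+|S|$. If at least $|B|$ men $x\in X$ satisfy $\Gamma(x)\subseteq W^+$, then $\mathrm{opt}=N$.*

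*(ii) Let $M$ be deviator-stable, and let $T\subseteq X$ be the set of men matched into $B$. Then $|M|\le|W|+|T|$. If $x\in T$ and $w\in\Gamma(x)\cap\beta$, then $w$ is matched either into $Y_\beta\cup S$ or to a man in $\Gamma(w)\setminus T$ whom she ranks above $x$.*

*Proof.* (i) Enlarge $W^+$ to size $|Y|+|S|$ and match it perfectly with $Y\cup S$. Add a stable matching of the instance induced by the remaining agents, whose two sides have equal size.

Suppose that a woman in $B$ is unmatched. Then some man with $\Gamma(x)\subseteq W^+$ is not matched into $B$, and he blocks with her in the induced instance. So all of $B$ is matched. If a woman in $W\setminus W^+$ were unmatched, then so would be a man in $X\cup F$, and these two would block. Hence the matching is perfect.

Every binding edge either lies in the induced instance or contains a woman of $W^+$. Such a woman prefers her partner to every deviator, so no binding edge blocks.

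(ii) The size bound counts matched women. The deviator $x$ prefers $w$ to his partner, so $w$ has a partner whom she prefers to $x$. That partner is matched into $W$, so he is not in $T$. ∎

This already gives an unconditional bound. We use the theorem of Dinur, Guruswami, Khot and Regev [8] in the following form. For every $\varepsilon>0$, it is NP-hard to distinguish $k$-vertex hypergraphs with an independent set of size at least $(1-\varepsilon)k$ from those with none larger than $\varepsilon k$. Here a set is *independent* if it contains no hyperedge.

**Theorem 3.2.** *For every $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{opt}=N$ from $\mathrm{opt}\le N-(1-\varepsilon)|D|$. This holds even if all deviators are men and the acceptability graph has a perfect matching, of size $N$.*

*Proof.* Let $D=X$ be the vertex set of such a hypergraph. Repeat hyperedges so that there are at least $k$ of them. Each hyperedge gives a block $\beta$ with one woman per vertex of the hyperedge, adjacent in $H$ to that vertex only. Set $|Y_\beta|=|\beta|-1$, $S=\varnothing$ and $|B|=\lceil(1-\varepsilon)k\rceil$. There are at least $k$ blocks, so the required $|F|$ is nonnegative.

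Given a large independent set, form $W^+$ by omitting from each block one woman whose vertex lies outside the set. Lemma 3.1(i) gives $\mathrm{opt}=N$.

Conversely, if $T$ contained a hyperedge, Lemma 3.1(ii) would force all women of its block to be matched into $Y_\beta$. This is impossible, so $T$ is independent. In the negative case, therefore, $\mathrm{opt}\le|W|+\varepsilon k\le N-(1-2\varepsilon)k$. Rescaling $\varepsilon$ completes the proof. ∎

### 3.2 The Reduction from Unique Games

In Theorem 3.2 the deviators may be a vanishing fraction of the agents. We now control the ratio $|X|/|W|$.

**Theorem 3.3.** *Assume UGC. Fix a rational $a\in(0,1)$ and $\varepsilon=1/J$, where $J$ is an integer and $2\varepsilon\le a(1-a)$. It is NP-hard to distinguish $\mathrm{opt}=N$ from $\mathrm{opt}\le(1+7\varepsilon)m$ on block constructions with*

$$|W|=m,\quad |X|=am,\quad |Y_\beta|=(1-a)|\beta|,\quad |S|=\varepsilon m,\quad |B|=(a(1-a)-\varepsilon)m.$$

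*This holds whichever fillers are deviators.*

Here $N=(1+a-a^2-\varepsilon)m$ and $|F|=|B|-|S|\ge0$.

The idea is that about $am=|X|$ women cannot be matched into $Y\cup S$. If nearly all of them have a neighbour in $T$, they need nearly all of $X$ as partners, so $T$ must be small. When the game does not expand, this count has to be made inside a region of the game, and men from outside the region must be kept out. To achieve this, we give each woman neighbours at $J$ distance scales and let her prefer the nearer ones.

*Proof.* **Constants.** Choose an integer $r\ge2J$ with $ar$ integral. Put $\mu_1=\varepsilon$. For $j=1,\dots,J$ in turn, let $\zeta_j,\tau_j,d_j$ be given by Theorem 2.3 for $r$ and $\mu_j$. Choose a positive integer $t_j$ with $(1-\zeta_j)^{t_j}\le\varepsilon$, and set

$$\theta_j=\frac{\varepsilon}{t_1+\dots+t_j},\qquad \mu_{j+1}=\frac{\mu_j\theta_j}{2}.$$

Then choose $\eta>0$ such that

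$$\eta\sum_{j\le J}t_j2^{j+1}\le\varepsilon,\qquad \eta<\frac{\varepsilon\tau_j^2}{16d_j}\quad\text{for all }j\le J. \tag{3}$$

Take $R$ from UGC and an instance of Unique Games$(\eta,R)$ on $U$.

**Walks.** A *$j$-walk* from $v\in U$ picks $\ell$ uniformly from $[2^j]$ and takes $2\ell$ uniformly random steps. If $P$ is the transition matrix of one step, then that of a $j$-walk is

$$P_j=2^{-j}\sum_{\ell=1}^{2^j}P^{2\ell}.$$

These matrices are symmetric and stochastic. Entrywise,

$$P_j\le2P_{j+1},\qquad P_iP_j\le2P_{j+1}\quad(i\le j). \tag{4}$$

For the second inequality, note that the sum of the two length parameters is at most $2^{j+1}$ and takes each value with probability at most $2^{-j}$.

For a walk $\omega$, let $u(\omega)$ be its end and let $\pi_\omega$ be the composition of the permutations along it. For $z\in\Omega$, define $z^\omega\in\Omega$ by $z^\omega_{\pi_\omega(i)}=z_i$.

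**Construction.** There is a man $(u,z')$ for each $u\in U$ and $z'\in\Omega$, and we say that he lies *over* $u$.

A block is specified by an outcome of the following experiment. Choose a uniform *root* $v\in U$ and, independently, $t_j$ many $j$-walks from $v$ for each $j\le J$. There are constantly many walks, each of constant length, so the experiment can be run on a uniform sample space of polynomial size. We create one block per sample point, containing one woman for each $z\in\Omega$.

For each walk $\omega$ of her block, woman $z$ is adjacent in $H$ to all men $(u(\omega),z')$ with

$$z'-z^\omega\in\{-1,0,1\}^R.$$

The *level* of an edge is the least $j$ for which one of the block's $j$-walks produces it. Each woman orders her neighbours by increasing level, breaking ties arbitrarily.

Finally, replicate all these men equally often, and all blocks equally often, so that $|X|=a|W|$ and all sizes in the statement are integers. Copies inherit adjacencies and levels. The construction takes polynomial time.

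**Completeness.** Suppose that $\lambda$ satisfies at least a $1-\eta$ fraction of the edges. Call a block *bad* if one of its walks uses a violated edge. Each step of each walk is a uniformly random edge, so by (3) at most an $\varepsilon$ fraction of the blocks are bad.

Let $W^+$ contain all women of bad blocks. From every other block, with root $v$, let it contain the women with $z_{\lambda(v)}\notin\{1,\dots,ar\}$. Then $W^+$ contains at least a $1-a$ fraction of each block, and $|W^+|\le(1-a+\varepsilon)m$.

If $(u,z')$ is adjacent to a woman outside $W^+$, then $z'_{\lambda(u)}\in\{0,\dots,ar+1\}$. Hence at least $(1-a-2/r)am\ge|B|$ men have all their neighbours in $W^+$. Lemma 3.1(i) gives $\mathrm{opt}=N$.

**Soundness.** Suppose that no labelling satisfies more than an $\eta$ fraction of the edges. Let $M$ be deviator-stable and let $T$ be as in Lemma 3.1(ii). We show that $|T|\le7\varepsilon m$.

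Let $f_u(z')$ be the fraction of the copies of $(u,z')$ that belong to $T$, and put $f(u)=\mathbb E f_u$. For $j\le J+1$ define

$$V_j=\{v\in U: P_jf(v)\ge\mu_j\}.$$

By (4) and $\mu_{j+1}\le\mu_j/2$, we have $V_1\subseteq\dots\subseteq V_{J+1}$. Inner products and norms on $U$ are taken with respect to the uniform measure.

**Claim 1.** *At most $\varepsilon m$ men of $T$ lie over $U\setminus V_1$.*

*Proof of Claim 1.* Let $\bar f=f\cdot\mathbf 1_{U\setminus V_1}$. For every $\ell$ we have $\langle\bar f,P^{2\ell}\bar f\rangle=\|P^\ell\bar f\|^2\ge(\mathbb E\bar f)^2$. Hence

$$(\mathbb E\bar f)^2\le\langle\bar f,P_1\bar f\rangle\le\langle\bar f,P_1f\rangle\le\varepsilon\,\mathbb E\bar f.$$

The number of men in question is $am\,\mathbb E\bar f\le\varepsilon m$. ∎

**Claim 2.** *For each $j\le J$, at most $\varepsilon m$ women have their root in $V_j$ and an edge of level at most $j$ to a man over $U\setminus V_{j+1}$.*

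*Proof of Claim 2.* For $u\notin V_{j+1}$ and $i\le j$, inequality (4) gives

$$\mu_j\,P_i\mathbf 1_{V_j}(u)\le P_iP_jf(u)\le2P_{j+1}f(u)<\mu_j\theta_j.$$

Since $P_i$ is symmetric, an $i$-walk from a uniform root starts in $V_j$ and ends outside $V_{j+1}$ with probability $\langle\mathbf 1_{U\setminus V_{j+1}},P_i\mathbf 1_{V_j}\rangle\le\theta_j$. A union bound over the $t_1+\dots+t_j$ relevant walks proves the claim. ∎

**Claim 3.** *For each $j\le J$, at most $3\varepsilon m$ women have their root in $V_j$ and no edge of level at most $j$ to $T$.*

*Proof of Claim 3.* Write $\tau=\tau_j$ and $d=d_j$. For $v\in U$ define

$$h_v(z)=\mathbb E_\omega f_{u(\omega)}(z^\omega),$$

where $\omega$ is a $j$-walk from $v$. Then $\mathbb E h_v=P_jf(v)$. Call $v$ *influential* if $\mathrm{Inf}^{\le d}_{\lambda_0(v)}(h_v)\ge\tau$ for some label $\lambda_0(v)$. Define $\lambda_0$ arbitrarily on the other vertices.

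We first show that less than an $\varepsilon$ fraction of the vertices are influential. Suppose otherwise, and put

$$L(u)=\{i:\mathrm{Inf}_i^{\le d}(f_u)\ge\tau/2\},\qquad\text{so that}\quad |L(u)|\le2d/\tau.$$

For an influential $v$, convexity gives $\mathbb E_\omega\mathrm{Inf}^{\le d}_{\pi_\omega(\lambda_0(v))}(f_{u(\omega)})\ge\tau$. Thus $\pi_\omega(\lambda_0(v))\in L(u(\omega))$ with probability at least $\tau/2$. Choose each $\lambda_2(u)$ uniformly from $L(u)$, or arbitrarily if $L(u)$ is empty. A $j$-walk from a uniform root $v$ then carries $\lambda_0(v)$ to $\lambda_2(u(\omega))$ with probability at least $\varepsilon\tau^2/(4d)$.

The penultimate vertex $u'$ of this walk is uniform. Given $u'$, the last step is uniform and independent of the label carried to $u'$. For every $u'$, independently draw $\lambda_1(u')$ from the conditional distribution of that label. A uniformly random directed edge $(u',u)$ then has $\pi_{u'u}(\lambda_1(u'))=\lambda_2(u)$ with probability at least $\varepsilon\tau^2/(4d)$. Now let each vertex use $\lambda_1$ or $\lambda_2$ according to an independent fair coin. This satisfies an expected fraction of at least $\varepsilon\tau^2/(16d)>\eta$ of the edges, a contradiction.

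Next let $v\in V_j$ be non-influential. By (1), $Qh_v(z)\ge\zeta_j$ for all but at most a $\mu_j\le\varepsilon$ fraction of the points $z$. Since $Q$ commutes with permutations of the coordinates,

$$Qh_v(z)=\mathbb E_\omega\big[(Qf_{u(\omega)})(z^\omega)\big].$$

The quantity in brackets is at most $1$, and it is positive only if $\omega$ gives woman $z$ a neighbour in $T$. So, for these points $z$, all $t_j$ independent $j$-walks fail to give such a neighbour with probability at most $(1-\zeta_j)^{t_j}\le\varepsilon$.

The exceptional roots, points and walks each account for at most $\varepsilon m$ women. ∎

Since the sets $V_j$ are nested, some $j\le J$ has $|V_{j+1}\setminus V_j|\le\varepsilon|U|$. Put $\alpha=|V_j|/|U|$. There are $\alpha m$ women with root in $V_j$. At most $(1-a)\alpha m$ of them are matched into $Y$, at most $\varepsilon m$ are matched into $S$, and at most $4\varepsilon m$ are excepted in Claims 2 and 3. At least $a\alpha m-5\varepsilon m$ women remain.

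Each remaining woman has an edge of level at most $j$ to $T$. By Lemma 3.1(ii) and the order of her list, she is matched to a man of $X\setminus T$ along an edge of level at most $j$. As she is not excepted in Claim 2, he lies over $V_{j+1}$.

At most $a(\alpha+\varepsilon)m$ men lie over $V_{j+1}$, so at most $6\varepsilon m$ of them belong to $T$. With Claim 1 this gives $|T|\le7\varepsilon m$, and hence $|M|\le(1+7\varepsilon)m$. ∎

*Proof of Theorem 1.1(a).* Choose a target value $a^*$ and the deviating fillers as follows.

- If $\delta\le2/5$, take $a^*=a(\delta)$ and no fillers.
- If $2/5<\delta<3/5$, take $a^*=1/2$ and a fraction $5\delta-2$ of the fillers.
- If $\delta\ge3/5$, take $a^*=1-a(\delta)$ and all fillers. The conformist men are then exactly $Y\cup S$.

Apply Theorem 3.3 with rational $a\to a^*$ and $J\to\infty$. By (2), in all three cases $|D|/N\to\delta$ and $(1+7/J)m/N\to\rho(\delta)$.

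To make the proportion exactly $\delta$, add isolated man–woman pairs, choosing each new man to be a deviator or a conformist as needed. This raises $N$ and $\mathrm{opt}$ equally. We may take $m$ as large as we like, so the added pairs form a fraction of $N$ that tends to zero. It remains to fix $a$ and $J$ close enough to the limit. ∎

*Proof of Theorem 1.2(b).* Let $q$ be the prescribed value of $k/c$. Apply Theorem 3.3 with $a=\min\{q,1/2\}$ and no deviating fillers. The mixed conformists are exactly $W$, so $c=m$. If $q>1/2$, add $(q-1/2)m$ isolated pairs whose men are deviators, with $m$ chosen to make this an integer. This leaves $c$ unchanged.

In both cases $k/c=q$ and $\Lambda(k,c)=a(1-a)m$. The gap in Theorem 3.3 is $(a(1-a)-8/J)m$, which is at least $(1-\varepsilon)\Lambda(k,c)$ for large $J$. ∎

## 4 Approximation Algorithms

The indicator vector of every deviator-stable matching is feasible for the following linear program.

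$$\begin{aligned}
\text{maximise }\ &\textstyle\sum_e x_e\\
\text{subject to }\ &\textstyle\sum_{e\ni v}x_e\le1&&\text{for every agent }v,\\
&\textstyle x_e+\sum_{e'\succ_u e}x_{e'}+\sum_{e'\succ_v e}x_{e'}\ge1&&\text{for every binding }e=uv,\\
&x\ge0.
\end{aligned}$$

Given a feasible $x$, let $g_v(e)=\sum_{e'\preceq_v e}x_{e'}$. Since $g_v(e)\le1-\sum_{e'\succ_v e}x_{e'}$, the constraints imply

$$g_u(e)+g_v(e)\le1+x_e\qquad\text{for every binding }e=uv. \tag{5}$$

Fix a rational $\gamma\in(0,1]$. Each agent $v$ receives a nondecreasing function $\phi_v:[0,1]\to[0,1]$:

- $\phi_v\equiv0$ if $v$ has no free edge, which includes all deviators;
- $\phi_v(y)=\gamma/\max\{\gamma,1-y\}$ if $v$ is mixed;
- $\phi_v\equiv1$ otherwise.

The *cap* of $e$ at $v$ is $\kappa_v(e)=\phi_v(g_v(e))$, so better edges have weakly larger caps. Intuitively, the two ends of a free edge split one unit of payment. The caps prevent a payment from lifting an edge above a binding edge that the agent truly prefers.

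> **Algorithm 1.** Rounding with parameters $\gamma$ and $K\in\mathbb N$.
>
> 1. Compute an optimal solution $x$ of the linear program, and all caps.
> 2. Make one copy of each binding edge, with *nominal price* $1$ at both ends.
> 3. Make copies $i=0,\dots,K$ of each free edge, with nominal price $i/K$ at the woman and $1-i/K$ at the man.
> 4. Define the *price* at $v$ of a copy of $e$ as the minimum of its nominal price at $v$ and $\kappa_v(e)$.
> 5. Let each $v$ rank its copies by decreasing price, breaking ties first by $\succ_v$ and then arbitrarily.
> 6. Run Gale–Shapley on this bipartite multigraph and return the underlying matching $M$.

Let $m_1$ be the number of binding edges of $M$ with a mixed end. Let $m_2$ and $m_3$ be the numbers of free edges of $M$ with exactly one and exactly two mixed ends, respectively.

**Theorem 4.1.** *On an SMI instance, Algorithm 1 runs in time polynomial in the input size and $K$. It returns a deviator-stable matching $M$ with*

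$$\Big(1-\frac1K\Big)\mathrm{opt}\le|M|+\gamma m_1+(1-\sqrt\gamma)^2m_2+\max\{(1-\sqrt\gamma)^2,\,1-2\gamma\}\,m_3. \tag{6}$$

*Proof.* The running time is clear. For a matched agent $v$, let $M(v)$ be its edge and $p_v$ the price of its copy, and define

$$Z_v=\{e\ni v:\ e\preceq_vM(v)\text{ and }\kappa_v(e)\le p_v\},\qquad y_v=\sum_{e\in Z_v}x_e.$$

For an unmatched agent put $Z_v=\varnothing$ and $p_v=y_v=0$. The set $Z_v$ is a final segment of $v$'s list. Considering its best edge shows that

$$Z_v\ne\varnothing\quad\Longrightarrow\quad\phi_v(y_v)\le p_v. \tag{7}$$

**Claim 4.** *If $e=uv$ is not in $Z_u\cup Z_v$, then $e$ is free and $p_u+p_v\ge1-1/K$.*

*Proof of Claim 4.* Consider a copy of $e$ whose nominal price at $v$ exceeds $p_v$ or equals $1$. We show that $v$ strictly prefers it to its outcome in Step 6. This is clear if $v$ is unmatched. If $\kappa_v(e)>p_v$, the copy has price greater than $p_v$. Otherwise $e\succ_vM(v)$, so $\kappa_v(e)\ge\kappa_v(M(v))\ge p_v$. The copy then has price at least $p_v$ and wins the tie.

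The same holds at $u$. If $e$ were binding, its copy would therefore block in the multigraph. So $e$ is free, and for the same reason no multiple of $1/K$ lies strictly between $p_u$ and $1-p_v$ when $p_u<1-p_v$. This gives the inequality. ∎

In particular, every binding edge lies in $Z_v$ for one of its ends $v$, so $M$ is deviator-stable.

To bound the size, let $v$ pay $x_e$ for each $e\in Z_v$ and $p_vx_e$ for each of its other edges. Unmatched agents pay nothing, and the total payment of $v$ is

$$C_v\le y_v+p_v(1-y_v). \tag{8}$$

By Claim 4, every edge $e$ receives at least $(1-1/K)x_e$. A binding edge $e\in M$ has $p_v=\kappa_v(e)$ at both ends, so it receives $2x_e$. Hence

$$\Big(1-\frac1K\Big)\mathrm{opt}\le\sum_{uv\in M\text{ binding}}(C_u+C_v-x_{uv})+\sum_{uv\in M\text{ free}}(C_u+C_v). \tag{9}$$

*Binding edges.* Let $e=uv\in M$ with $u\in D$. Then $y_u=g_u(e)$, $y_v=g_v(e)$, $p_u=0$ and $p_v=\phi_v(y_v)$. By (5) and (8), the term of $e$ in (9) is at most $1+\phi_v(y_v)(1-y_v)$. This is at most $1+\gamma$ if $v$ is mixed, and equals $1$ otherwise.

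*Free edges.* Define

$$\Psi(p)=\begin{cases}p&\text{if }p<\gamma,\\ 1+\gamma-\gamma/p&\text{if }p\ge\gamma.\end{cases}$$

This function is increasing on $[0,1]$. For $p\ge\gamma$ we have $\Psi(p)-p=(1-p)(1-\gamma/p)$. Together with $p+\gamma/p\ge2\sqrt\gamma$, this gives

$$0\le\Psi(p)-p\le(1-\sqrt\gamma)^2\qquad(0\le p\le1). \tag{10}$$

Let $v$ be an end of a free edge of $M$. If $Z_v=\varnothing$ or $p_v=1$, then $C_v\le p_v$ by (8). By (7), one of these holds whenever $v$ is not mixed. In the remaining case $v$ is mixed and (7) gives $y_v\le1-\gamma/p_v$, so

$$C_v\le p_v+(1-p_v)y_v\le\Psi(p_v).$$

Prices do not exceed nominal prices. An end with nominal price $p$ therefore pays at most $\Psi(p)$ if it is mixed, and at most $p$ otherwise.

The nominal prices of the chosen copy are $p$ and $1-p$ for some $p$. If neither end is mixed, the term in (9) is at most $1$. If one end is mixed, or both are and $\min\{p,1-p\}<\gamma$, then (10) bounds it by $1+(1-\sqrt\gamma)^2$. Otherwise it is at most

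$$\Psi(p)+\Psi(1-p)=2+2\gamma-\frac{\gamma}{p(1-p)}\le1+(1-2\gamma).$$

Substituting these bounds into (9) proves (6). ∎

*Proof of Theorem 1.1(b).* If all deviators are men, no man is mixed and $m_3=0$. If $\delta\le3/11$, then $a(\delta)\le1/3$, and $1-2(1-a)^2\le a^2$ for all $a\le1/3$. Take a rational $a\in(0,a(\delta)]$ close to $a(\delta)$, and distinguish three cases.

- If $\delta<2/5$, use $\gamma=(1-a)^2$. The right side of (6) is at most $(1+a^2)|M|+(1-2a)m_1$, and $m_1\le\sigma N$.
- If $\delta>3/5$, use $\gamma=a^2$. The right side is at most $(1+a^2)|M|+(1-2a)m_2$. Every free edge contains a conformist man, so $m_2\le\sigma N$.
- Otherwise use $a=1/2$ and $\gamma=1/4$. The right side is at most $\frac54|M|$.

In each case,

$$\frac{|M|}{N}\ge\frac{1-1/K-(1-2a)\sigma}{1+a^2}.$$

By (2), this bound tends to $\rho(\delta)$ as $a\to a(\delta)$ and $K\to\infty$. ∎

*Proof of Theorem 1.2(a).* We run the algorithm twice with $K=5n^2$ and return the larger matching. Note that $\mathrm{opt}/K\le1/(10n)$.

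With $\gamma=1/3$, the coefficients of $m_1,m_2,m_3$ in (6) are all at most $1/3$. Thus $\mathrm{opt}\le\frac43|M|+1/(10n)$, and integrality gives $\mathrm{opt}\le\frac43|M|$. If $c=0$, then (6) already gives $|M|=\mathrm{opt}$.

If $c>0$, let $a=\min\{k/c,1/2\}$ and $\gamma=(1-a)^2$. We have $1-2(1-a)^2\le2a^2$, $m_1+m_2+2m_3\le c$ and $m_1\le k$. So (6) gives

$$\mathrm{opt}-|M|\le a^2c+(1-2a)k+\frac1{10n}=\Lambda(k,c)+\frac1{10n}.$$

Both $\mathrm{opt}-|M|$ and $\Lambda(k,c)$ are multiples of $1/(4c)$, so the last term can be dropped. ∎

## 5 Counting Blocking Deviators Instead

Glitzner et al. [12, Section 8] suggest algorithms that protect some of the deviators and ignore the others. Our lower bounds extend to such algorithms through the next lemma. It adapts the known fact that a matching which is stable among the agents it covers is no larger than a stable matching (see Tan [19]).

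**Lemma 5.1.** *Given a matching $M$ of an SMI instance with $t$ blocking deviators, one can find in polynomial time a deviator-stable matching of size at least $|M|-t$.*

*Proof.* Obtain $M'$ from $M$ by deleting the edges that contain a blocking deviator. No binding edge between two agents covered by $M'$ blocks $M'$. Let $M^*$ be a stable matching of the graph formed by $M'$ and all binding edges. It is deviator-stable in the original instance.

Suppose that $|M^*|<|M'|$. Then there is a path $v_0v_1\dots v_{2h+1}$ whose edges alternate between $M'\setminus M^*$ and $M^*\setminus M'$, and whose ends are unmatched in $M^*$.

Agent $v_0$ prefers $M'$. If $v_{2i}$ prefers $M'$, the stability of $M^*$ implies that $v_{2i+1}$ is matched in $M^*$ and prefers $M^*$. The edge $v_{2i+1}v_{2i+2}$ is then binding and does not block $M'$, so $v_{2i+2}$ prefers $M'$. By induction, $v_{2h+1}$ is matched in $M^*$, a contradiction. ∎

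Thus $\mathrm{opt}$ is the maximum, over all matchings, of the size minus the number of blocking deviators. Theorem 3.2 now gives the following.

**Corollary 5.2.** *Fix $\varepsilon>0$. For SMI instances in which all deviators are men, it is NP-hard to distinguish the following cases: some maximum-cardinality matching has no blocking deviator; or every maximum-cardinality matching has at least $(1-\varepsilon)|D|$ blocking deviators.*

Unless P = NP, then, an efficient algorithm that must return a maximum-cardinality matching cannot guarantee to keep any constant fraction of the deviators non-blocking, even when all of them could be.

## 6 Resolving the Case of Short Lists

In an SRI instance, a deviator-stable matching need not exist. The existence question is solvable in polynomial time for lists of length at most 2 and NP-complete for length at most 5 [12, Theorems 6.1 and 3.5]; see also Cechlárová and Fleiner [5]. The answer is always positive if the binding edges form a bipartite graph [12, Theorem 3.4]. We show that neither positive result extends by a single step. The variable gadget below adapts that of Biró, Manlove and Mittal [4].

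**Theorem 6.1.** *Deciding whether an SRI instance has a deviator-stable matching is NP-complete in each of the following cases:*

*(i) all lists have length at most 3;*

*(ii) lists are unbounded, but only one edge joins two deviators, so the binding edges form a bipartite graph plus one edge.*

*Proof.* Membership in NP is clear. We reduce from satisfiability with three literals per clause, where each variable occurs twice positively and twice negatively. This problem is NP-complete [3].

Each variable gives a 10-cycle with the following lists.

$$\begin{array}{ll@{\qquad\qquad}ll}
x_0:&y_0\ \ y_1 & y_0:&x_0\ \ x_4\ \ g\\
x_1:&y_1\ \ c(x_1)\ \ y_2 & y_1:&x_0\ \ x_1\ \ g\\
x_2:&y_2\ \ c(x_2)\ \ y_3 & y_2:&x_1\ \ x_2\ \ g\\
x_3:&y_4\ \ c(x_3)\ \ y_3 & y_3:&x_2\ \ x_3\ \ g\\
x_4:&y_0\ \ c(x_4)\ \ y_4 & y_4:&x_4\ \ x_3\ \ g
\end{array}$$

Agents $x_1,x_2$ represent the positive occurrences and $x_3,x_4$ the negative ones. Each clause gives five agents, shown on the left below. The maps $c(\cdot)$ and $x(\cdot)$ link the two agents that represent the same occurrence. Each agent $y$ has its own *guard* $g,t_1,t_2,t_3$, shown on the right.

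$$\begin{array}{ll@{\qquad\qquad}ll}
c_1:&q\ \ x(c_1) & g:&y\ \ t_1\\
c_2:&q\ \ q'\ \ x(c_2) & t_1:&g\ \ t_2\ \ t_3\\
c_3:&q'\ \ x(c_3) & t_2:&t_3\ \ t_1\\
q:&c_1\ \ c_2 & t_3:&t_1\ \ t_2\\
q':&c_2\ \ c_3 &&
\end{array}$$

The deviators are all agents of the forms $x_1,\dots,x_4,g,t_2,t_3$.

Let $M$ be deviator-stable. Suppose that $t_1$ is not matched to $g$. Then some member of the triangle $t_1t_2t_3$ is unmatched, and it blocks with its cyclic predecessor along a binding edge. Hence $gt_1\in M$. Since $gy$ does not block, every $y$ is matched within its cycle.

Each cycle is therefore matched either by the edges $x_iy_i$, which we read as *true*, or by the edges $x_iy_{i+1}$ with indices modulo 5, which we read as *false*. The agent $x$ of a false literal has its last choice, so $c(x)$ must be matched to $q$ or $q'$. At most two literals of each clause are therefore false.

Conversely, take a satisfying assignment and match the cycles accordingly. Add $gt_1$ and $t_2t_3$ in each guard. In each clause, leave the agent of one true literal unmatched and match the other two to $q$ and $q'$.

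The agent $x$ of a true literal has its first choice. If $x$ represents a false literal, then its first choice is matched to that agent's own first choice, and $c(x)$ has a partner better than $x$. In a guard, $t_2$ has its first choice, and the agents that $g$ and $t_3$ would prefer have better partners. So no deviator blocks, which proves (i).

For (ii), use a single guard, whose agent $g$ ranks all agents $y$ ahead of $t_1$. The argument is unchanged, and $t_2t_3$ is the only edge between two deviators. ∎

## 7 Conclusion

We asked how large a deviator-stable matching can be found efficiently. Table 1 collects the answers. For deviators on one side, the unavoidable loss under UGC is nearly one pair per deviator when deviators are rare. It is nearly one pair per conformist man when conformist men are rare, and it reaches a fifth of the market in between.

**Table 1.** Overview of results. A dagger marks a statement that assumes UGC and P ≠ NP and allows unbounded lists. Thresholds are stated up to an arbitrarily small $\varepsilon$.

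| Setting | Earlier work | This paper |
|---|---|---|
| SMI, $\mathrm{opt}=N$, deviators on one side | $4N/5$ achievable [14]; $N$ is NP-hard [12] | $\rho(\delta)N$, optimal† |
| SMI, $\mathrm{opt}=N$, both sides, $\delta\le3/11$ | $2N/3$ achievable [1] | $\rho(\delta)N$, optimal† |
| SMI, additive error | – | $\Lambda(k,c)$, optimal† for every ratio $k/c$ |
| SMI, worst-case ratio | $2/3$ achievable [1] | at least $3/4$, at most $4/5$† |
| SRI existence, list length | P for 2, NP-complete for 5 [12] | NP-complete for 3 |

We have not determined the multiplicative threshold for deviators on both sides when $\delta>3/11$. The obstacle in our analysis is the term $m_3$ in (6), which counts matched pairs of two mixed conformists. It also remains open how the thresholds change when the lists have a fixed maximum length.
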